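# Sharp deterministic oracle complexity of Meir–Keeler contractions in Euclidean spaces and its applications to split variational inclusion problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many evaluations a deterministic method needs to approximate the fixed point of a Meir–Keeler contraction of $\mathbb R^d$, $d\ge2$. The method is given a bound $R$ on the norm of the fixed point and a modulus that is concave in squared distances; every Meir–Keeler contraction has such a modulus. The upper and lower bounds agree up to absolute constant factors in the number of evaluations and in the accuracy $\varepsilon$, provided $\varepsilon/R$ is below an absolute constant. For a contraction with factor $q\in[1/2,1)$, the number of evaluations has order
$$\min\Big\{d,\frac1{1-q}\Big\}\log\frac R\varepsilon+d\log^+\frac1{d(1-q)}.$$
The lower bound uses a discrepancy argument that lets an adversary reuse the same dimensions indefinitely. For a fixed resolvent parameter, we also obtain the sharp dimension-dependent order of the number of resolvent evaluations needed to reach a small residual in variational inclusion and split variational inclusion problems.

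**KEYWORDS:** Meir–Keeler contraction, split variational inclusion problem, oracle complexity, Picard iteration, cutting planes, discrepancy

**MSC Classification:** 47H09; 47H10; 47J22; 65Y20; 68Q17

## 1 | INTRODUCTION

Let $B_1$ and $B_2$ be maximal monotone mappings on real Hilbert spaces $\mathcal H_1$ and $\mathcal H_2$, and let $A:\mathcal H_1\to\mathcal H_2$ be bounded and linear. The split variational inclusion problem (SVIP) [1] asks for a point of
$$\Gamma=\{z\in\mathcal H_1\mid 0\in B_1(z),\ 0\in B_2(Az)\}.$$
Zhou, Tan and Li [2] combined an inertial step, the adaptive stepsize of López et al. [3] and a Meir–Keeler contraction $h$. They proved strong convergence to the fixed point of $P_\Gamma h$ and reported fast convergence in all the dimensions they tested. This raises two questions. How fast can any method be for such problems, and how does the answer depend on the dimension $d$?

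For a Banach contraction with factor $q$, two kinds of method are classical. Picard iteration uses about $\log(R/\varepsilon)/\log(1/q)$ evaluations. Nemirovsky [4] showed that this cannot be essentially improved when the dimension is large compared with that number. In moderate dimension, ellipsoid methods were developed by Sikorski, Tsay and Woźniakowski [5] and by Huang, Khachiyan and Sikorski [6]. The latter obtained the bound
$$O\Big(d\log\frac R\varepsilon+d\log\frac1{1-q}\Big).\tag{1}$$
The scalar case was solved in [7]. For the residual of a nonexpansive mapping, Halpern's iteration is optimal in high dimension [8, 9]. See also [10] for lower bounds in $\ell_p$ norms.

The lower bounds in [4, 9] spend a new orthogonal direction on each evaluation, so they stop after at most $d$ evaluations. To our knowledge, bounds that match uniformly in $d$, $q$ and $\varepsilon$ were not known even for Banach contractions.

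Our contributions are listed below. They concern deterministic methods and count only evaluations. In (ii)–(iv), $d\ge2$ and $\varepsilon/R$ is below an absolute constant.

(i) For every modulus in the sense of Definition 1, Picard iteration is exactly optimal among methods with $n$ evaluations when $d\ge2n+1$.

(ii) For every such modulus and every finite $d$, we find the complexity up to absolute constant factors in the count and in the accuracy.

(iii) For $q\in[1/2,1)$, Picard iteration has optimal order as soon as $d\ge1/(1-q)$, however small $\varepsilon$ is. For smaller $d$, the second term of (1) can be lowered to $d\log\frac1{d(1-q)}$, and the resulting bound is sharp.

(iv) With a fixed resolvent parameter, a residual $\varepsilon$ costs order $d\log(1+R/(d\varepsilon))$ evaluations for one inclusion. For SVIP with $\|A\|\le1$ and $\dim\mathcal H_2>d=\dim\mathcal H_1$, it costs order $d\log(1+R^2/(d\varepsilon^2))$.

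The main step is the adversary of Lemma 7. It works in phases of decreasing scale, in the tradition of Nemirovsky and Yudin [11]. The difficulty is to lose only a constant factor of scale per phase once the earlier queries span the space. We give each answer a margin through an extension lemma of Kirszbraun type [12, 13]. We then stay inside all these margins by two ideas from discrepancy theory: Gluskin's use of Gaussian slabs [14] and the freezing of tight constraints of Lovett and Meka [15]. The upper bound combines the centre-of-gravity method with a volume estimate of Carl–Pajor and Gluskin type [14, 16] and with accuracy certificates [17].

Sect. 2 states the problem and collects the tools. Sect. 3 contains the algorithm, the lower bounds and the main theorems. Sect. 4 gives the applications to inclusion problems, and Sect. 5 concludes.

## 2 | STATE OF PROBLEM AND PRELIMINARIES

### 2.1 | State of problem

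Let $\mathcal H$ be a real Hilbert space of dimension $d$, and let $\mathbb B(z,r)$ denote a closed ball. We write $\log^+=\max\{\log,0\}$. The notation $f\asymp g$ means that $f/g$ lies between two positive absolute constants.

A mapping $h:\mathcal H\to\mathcal H$ is a *Meir–Keeler contraction* if for each $t>0$ there is $\delta>0$ such that $t\le\|x-x'\|<t+\delta$ implies $\|h(x)-h(x')\|<t$. Such a mapping has exactly one fixed point [18].

**Definition 1.** A *modulus* is a function $\varphi:[0,\infty)\to[0,\infty)$ such that $\varphi(0)=0$, $0<\varphi(r)<r$ for $r>0$, and $\Phi(s):=\varphi(\sqrt s)^2$ is concave. The class $\mathcal M(\varphi,R)$ consists of the mappings $h:\mathcal H\to\mathcal H$ that satisfy
$$\|h(x)-h(x')\|\le\varphi(\|x-x'\|)\qquad(x,x'\in\mathcal H)\tag{2}$$
and have their fixed point in $\mathbb B(0,R)$.

The functions $\Phi$ and $s-\Phi(s)$ are nondecreasing. The ratio $\varphi(r)/r$ is nonincreasing, so $\varphi$ is subadditive and
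$$\kappa(r):=\frac r{r-\varphi(r)}$$
is nonincreasing. Moreover,
$$r^2/\kappa(r)\le r^2-\varphi(r)^2\le2r^2/\kappa(r).\tag{3}$$
For $s,s'\ge0$, considering the cases $s'\ge s$ and $s'<s$ gives
$$t\le\Phi(s),\quad t'\le t,\quad t'-s'\le t-s\quad\Longrightarrow\quad t'\le\Phi(s').\tag{4}$$

**Definition 2.** A *method with $n$ evaluations* queries $h$ at $n$ points and then outputs a point. Each of these points is an arbitrary function of the previous answers and of $\varphi,R,d,\varepsilon$. We denote by $N(\varepsilon)$ the least $n$ for which some method outputs a point within $\varepsilon$ of the fixed point of every $h\in\mathcal M(\varphi,R)$.

This model allows any deterministic use of inertia, anchoring and adaptive stepsizes. For finite $d$, put
$$\varphi_d(r)=\min\{\varphi(r),\mathrm e^{-1/d}r\},\qquad \Pi(t)=\min\{n\ge0\mid\varphi_d^{\,n}(R)\le t\},$$
where powers denote iterates. The complexity will be described by the nonincreasing function
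$$M(t)=\Pi(t)+d\log^+\frac{\kappa(t)}d.$$

### 2.2 | Preliminaries

**Lemma 1.** A mapping $h:\mathcal H\to\mathcal H$ is a Meir–Keeler contraction if and only if it satisfies (2) for some modulus.

*Proof.* Sufficiency follows from the continuity of $\varphi$. Conversely, by Suzuki [19], for each $t>0$ there is $q_t\in[1/2,1)$ such that $\|h(x)-h(x')\|\le q_t\|x-x'\|$ whenever $\|x-x'\|\ge t$. In particular, $h$ is nonexpansive. Hence (2) holds with
$$\Phi(s)=\inf_{t>0}\big(q_t^2s+(1-q_t^2)t^2\big).$$
This function is concave, $\Phi(0)=0$, and $s/4\le\Phi(s)<s$ for $s>0$. □

The next lemma is a form of the extension theorem of Grünbaum and Zarantonello [12] with added scalar terms. The proof follows Minty's minimax approach [13].

**Lemma 2.** Let $\Theta:[0,\infty)\to[0,\infty)$ be concave and nondecreasing, with $\Theta(0)=0$. Let $a_i,b_i\in\mathcal H$ and $\alpha_i,\beta_i\ge0$, $i\in I$, satisfy
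$$\|b_i-b_j\|^2+\beta_i+\beta_j\le\Theta\big(\|a_i-a_j\|^2+\alpha_i+\alpha_j\big)\tag{5}$$
for all $i,j\in I$, including $i=j$. Then for each $x\in\mathcal H$ there is $y\in\mathcal H$ with
$$\|y-b_i\|^2+\beta_i\le\Theta\big(\|x-a_i\|^2+\alpha_i\big)\qquad(i\in I).$$

*Proof.* By weak compactness of balls, we may take $I$ finite. Put $s_i=\|x-a_i\|^2+\alpha_i$ and $s_{ij}=\|a_i-a_j\|^2+\alpha_i+\alpha_j$. For a probability vector $\lambda$ and $y=\sum_i\lambda_ib_i$,
$$\sum_i\lambda_i(\|y-b_i\|^2+\beta_i)=\frac12\sum_{i,j}\lambda_i\lambda_j(\|b_i-b_j\|^2+\beta_i+\beta_j).$$
By (5) and the minimax theorem, it therefore suffices to prove
$$\frac12\sum_{i,j}\lambda_i\lambda_j\Theta(s_{ij})\le\sum_i\lambda_i\Theta(s_i).$$
On a finite set of arguments, $\Theta$ is a nonnegative combination of functions $s\mapsto\min\{s,t\}$. So we may assume $\Theta(s)=\min\{s,t\}$.

Let $G=\{i\mid s_i\le t\}$. The pairs outside $G\times G$ contribute at most $t\sum_{i\notin G}\lambda_i$ to the left side. Since $s_{ij}=s_i+s_j-2\langle a_i-x,a_j-x\rangle$, the pairs in $G\times G$ contribute at most $\sum_{i\in G}\lambda_is_i$. □

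Call a set of pairs $(x,y)$ *admissible* if any two of them satisfy $\|y-y'\|\le\varphi(\|x-x'\|)$. By Lemma 2 and Zorn's lemma, an admissible set lies in the graph of a mapping satisfying (2). The same holds for $\varphi(r)=r$.

*Remark 1.* Suppose the query–answer pairs of a run remain admissible when either $(p_+,p_+)$ or $(p_-,p_-)$ is added, where $\|p_\pm\|\le R$. Then two members of $\mathcal M(\varphi,R)$ produce this run. On one of them the error is at least $\|p_+-p_-\|/2$.

**Lemma 3.** (1) (Šidák [20]) If $g_1,\dots,g_m$ are jointly Gaussian and centred, then $\mathbb P(|g_i|\le t_i\text{ for all }i)\ge\prod_i\mathbb P(|g_i|\le t_i)$.

(2) (Grünbaum [21]) A half-space whose boundary passes through the centroid of a convex body contains at most the fraction $1-1/\mathrm e$ of its volume.

**Lemma 4.** Consider finitely many unit vectors $\xi\in\mathbb R^d$, each with an integer *age* $i(\xi)\ge1$. Suppose that at most $d/12$ of them have any given age. Then every subspace $E$ with $\dim E\ge d/2$ contains a unit vector $e_*$ such that
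$$|\langle\xi,e_*\rangle|\le3\cdot2^{i(\xi)}/\sqrt d\quad\text{for all }\xi.$$

*Proof.* Let $g$ be a standard Gaussian vector in $E$, and let $D=\dim E$. By Lemma 3(1) and Chebyshev's inequality, all the inequalities $|\langle\xi,g\rangle|\le2^{i(\xi)}$ hold with probability at least
$$\prod_{i\ge1}(1-4^{-i})^{d/12}\ge(2/3)^{d/12}>\mathrm e^{-d/8}.$$
On the other hand,
$$\mathbb P(\|g\|^2\le D/4)\le\mathrm e^{3D/8}\,\mathbb E\,\mathrm e^{-3\|g\|^2/2}=(\mathrm e^{3/8}/2)^D\le\mathrm e^{-d/8}.$$
So some $g$ satisfies all the inequalities and has $\|g\|^2>d/8$. Take $e_*=g/\|g\|$. □

## 3 | AN OPTIMAL ALGORITHM AND MATCHING LOWER BOUNDS

Throughout this section $\mathcal H=\mathbb R^d$, except that Theorem 1 also allows infinite dimension. Given $z$ and $r$, a sequence of *centroid cuts* is defined by
$$K_0=\mathbb B(z,2r),\qquad x_k=\text{centroid of }K_k,\qquad K_{k+1}=\{p\in K_k\mid\langle\nu_k,x_k-p\rangle\ge0\},\tag{6}$$
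where the $\nu_k$ are unit vectors.

**Algorithm 1** (Picard–centroid algorithm)

1. Set $z=0$ and $r=R$. While $r>\varepsilon$ and $\varphi(r)\le\mathrm e^{-1/d}r$, replace $(z,r)$ by $(h(z),\varphi(r))$. If $r\le\varepsilon$, return $z$.
2. Otherwise make
$$n=\Big\lceil\max\Big\{14d,\ 6d\log\Big(\frac{18r}\varepsilon\sqrt{\frac{\kappa(\varepsilon/2)}d}\Big)\Big\}\Big\rceil$$
cuts (6), where $\nu_k$ is the unit vector along $x_k-h(x_k)$. If some $x_k$ is a fixed point, return it.
3. Choose a probability vector $\lambda$ minimizing $\max_{p\in\mathbb B(z,r)}\sum_{k<n}\lambda_k\langle\nu_k,x_k-p\rangle$. Return $\sum_{k<n}\lambda_kx_k$.

The factor $d^{-1/2}$ in the next lemma gives the improvement over (1).

**Lemma 5.** For any unit vectors $\nu_k$ in (6) and any $n\ge14d$,
$$\eta:=\max_{p\in\mathbb B(z,r)}\min_{k<n}\langle\nu_k,x_k-p\rangle\le\frac{9r}{\sqrt d}\,\mathrm e^{-n/(6d)}.$$

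*Proof.* Assume $\eta>0$, let $p$ be a maximizer, and put $\eta'=\min\{\eta,r/\sqrt d\}$. Let $Q$ be the intersection of the $n+d$ slabs $|\langle\nu_k,w\rangle|\le\eta'$ and $|w_i|\le\eta'$. Then $p+Q\subset K_n$.

The centred Gaussian measure with covariance $(\eta'/2)^2I$ gives $Q$ mass at least $(3/4)^{n+d}$, by Lemma 3(1). Its density is at most $(\sqrt{2\pi}\,\eta'/2)^{-d}$. The unit ball has volume at most $(2\pi\mathrm e/d)^{d/2}$. Hence Lemma 3(2) gives
$$(3/4)^{n+d}(\sqrt{2\pi}\,\eta'/2)^d\le\operatorname{vol}K_n\le(1-1/\mathrm e)^n(2r)^d(2\pi\mathrm e/d)^{d/2}.$$
Since $\frac43(1-1/\mathrm e)<\mathrm e^{-1/6}$ and $16\sqrt{\mathrm e}/3<9$, we get $\eta'\le9rd^{-1/2}\mathrm e^{-n/(6d)}$. For $n\ge14d$ this is less than $r/\sqrt d$, so $\eta=\eta'$. □

We now turn to lower bounds. The first adversary uses one coordinate only.

**Lemma 6.** Let $r_0>0$ and $r_{k+1}=\varphi(r_k)/4$. Any $n$ adaptive queries in $\mathbb R$ can be answered admissibly so that, for some interval $[o-r_n,o+r_n]\subset[-r_0,r_0]$, all pairs satisfy
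$$|y-o|+r_n\le\varphi(|x-a|)\quad\text{whenever }|a-o|\le r_n.\tag{7}$$

*Proof.* Start with $o=0$. Suppose (7) holds with centre $o$ and radius $r=r_k$, and let $x$ be the next query. Choose $o'=o\pm r/2$ with $|x-o'|\ge r/2$. The new radius $r'=\varphi(r)/4$ is at most $\varphi(r/4)\le r/4$. So the new interval lies in the old one, and the old pairs satisfy (7) with $(o',r')$.

By Lemma 2, the admissible answers to $x$ form a nonempty closed interval. Let $y$ be its point nearest to $o'$, and let $|a-o'|\le r'$. If $y=o'$, then $r'\le\varphi(r/4)\le\varphi(|x-a|)$. Otherwise $|y-o'|=|y_j-o'|-\varphi(|x-x_j|)$ for an old pair $(x_j,y_j)$. Subadditivity then gives
$$|y-o'|+r'\le\varphi(|x_j-a|)-\varphi(|x-x_j|)\le\varphi(|x-a|).\qquad\square$$

By (7), either endpoint $o\pm r_n$ can be added as a fixed point. We apply Lemma 6 in $\mathbb R^d$ by reading the first coordinate of each query and answering on the first axis.

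**Lemma 7.** Let $\Lambda=2000$, $r_1>0$ and $r_m=\Lambda^{1-m}r_1$. Let $1\le n_1\le\dots\le n_L$ be integers with
$$36n_m\le\min\{d,\kappa(3r_m)\}.$$
Any $n_1+\dots+n_L$ adaptive queries in $\mathbb R^d$ can be answered admissibly so that the following holds. There are points $p_\pm$ with $\|p_\pm\|\le2r_1$ and $\|p_+-p_-\|=2r_{L+1}$ such that all pairs satisfy
$$\|y-p_\pm\|^2+\frac{r_L^2}{2n_L}\le\Phi(\|x-p_\pm\|^2).\tag{8}$$

*Proof.* Put
$$\ell_m=r_m/\sqrt{n_m},\qquad\rho_m=\ell_m/40,\qquad\sigma_m=\rho_m/\sqrt{n_m}.$$
Each of $r_m,\ell_m,\rho_m,\sigma_m$ drops by a factor of at least $\Lambda$ when $m$ increases by one. Also,
$$r_m/\sqrt d\le\ell_m,\qquad\ell_m/\sqrt d\le40\sigma_m,\qquad r_m\sigma_m=\ell_m^2/40.\tag{9}$$

Phase $m$ answers $n_m$ queries and has an origin $o_m$, with $o_1=0$. Within a phase we omit the index $m$ and call the queries $x_0,\dots,x_{n-1}$. Set $w_0=0$. On receiving $x_k$, we choose a unit vector $e_k$, put $w_{k+1}=w_k+\ell e_k$, and then choose the answer $y_k$. The next origin is $o+w_n$.

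At the end of the phase we *record* the unit vector along $w_n$. For each $k$, we also record an orthonormal basis of $\operatorname{span}\{x_k-o,y_k-o\}$. This makes at most $2n+1\le d/12$ vectors. A vector recorded in phase $m$ has age $i$ during phase $m+i$.

**Step 1: Choice of directions.** For a recorded vector $\xi$ of age $i$, put $\theta_\xi=3\cdot4^ir/\sqrt d$. Call $\xi$ *tight* if $|\langle\xi,w_k\rangle|\ge\theta_\xi$. Define
$$\Psi_k=\sum_\xi\theta_\xi^{-2}\langle\xi,w_k\rangle^2.$$
Suppose inductively that $\Psi_k\le kd/(36n)$. Then at most $d/36$ vectors are tight. Let $E$ be the orthogonal complement of the following vectors:

- $x_j-o$ for $j\le k$, and $y_j-o$ and $e_j$ for $j<k$;
- the tight vectors;
- the vector $\sum_\xi\theta_\xi^{-2}\langle\xi,w_k\rangle\xi$.

There are at most $3n+d/36\le d/2$ of them. Choose $e_k\in E$ by Lemma 4. The last orthogonality condition removes the cross term in $\Psi_{k+1}$, so
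$$\Psi_{k+1}=\Psi_k+\ell^2\sum_\xi\theta_\xi^{-2}\langle\xi,e_k\rangle^2\le\Psi_k+\frac d{12n}\sum_{i\ge1}4^{-i}=\Psi_k+\frac d{36n}.$$
This closes the induction.

Once $\xi$ is tight, $\langle\xi,w_k\rangle$ stays constant for the rest of the phase. Hence, throughout the phase, every vector $\xi$ of age $i$ satisfies
$$|\langle\xi,e_k\rangle|\le\frac{3\cdot2^i}{\sqrt d},\qquad|\langle\xi,w_k\rangle|\le\frac{6\cdot4^ir}{\sqrt d},\tag{10}$$
and the second bound also holds for $k=n$. The $e_k$ of one phase are orthonormal, so $\|w_k\|\le\|w_n\|=r$.

**Step 2: Choice of answers.** We say that a pair $(x,y)$ *passes* a quadruple $(a,\alpha,b,\beta)$ if
$$\|y-b\|^2+\beta\le\Phi(\|x-a\|^2+\alpha).$$
The *tests* of step $k$ are the quadruples
$$a=o+w_k+u,\quad\alpha=2r^2-\|a-o\|^2,\qquad b=o+w_{k+1}+v,\quad\beta=2r^2+\tfrac12\ell^2-\|b-o\|^2,$$
where $\|u\|\le\rho$ and $\|v-u\|\le\sigma$. Both $\|a-o\|$ and $\|b-o\|$ are at most $1.05r$, so $\alpha,\beta>0$.

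We check that any two tests of step $k$ satisfy (5) with $\Theta=\Phi$. Translate so that $o=0$. We have $b=a+\ell e_k+(v-u)$ and $|\langle a,e_k\rangle|\le\rho$. Therefore
$$\langle b,b'\rangle-\langle a,a'\rangle\ge\ell^2-2\ell(\rho+\sigma)-2(r+\rho)\sigma-\sigma^2\ge\tfrac34\ell^2.$$
Put $s=\|a-a'\|^2+\alpha+\alpha'=4r^2-2\langle a,a'\rangle\le9r^2$. Then
$$\|b-b'\|^2+\beta+\beta'=4r^2+\ell^2-2\langle b,b'\rangle\le s-\tfrac12\ell^2.$$
By (3), $s-\Phi(s)\le18r^2/\kappa(3r)\le\ell^2/2$. This proves (5).

Steps 3 and 4 show that every previous pair passes all tests of step $k$. We may therefore apply Lemma 2 to these tests together with the previous pairs, the latter with $\alpha=\beta=0$. It gives an admissible answer $y_k$ such that $(x_k,y_k)$ passes all tests of step $k$.

**Step 3: Pairs of the current phase.** With $X=x-o$ and $Y=y-o$, passing a test of step $k$ means
$$\|Y\|^2-2\langle w_{k+1}+v,Y\rangle+2r^2+\tfrac12\ell^2\le\Phi\big(\|X\|^2-2\langle w_k+u,X\rangle+2r^2\big).\tag{11}$$
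For the pair created at step $j$, we have $e_i\perp X$ for $i\ge j$ and $e_i\perp Y$ for $i>j$. So neither side of (11) depends on $k\ge j$, and the pair passes all later tests of its phase. At the end of the phase, it satisfies (11) with both $w_k$ and $w_{k+1}$ replaced by $w_n$.

**Step 4: Pairs of earlier phases.** Let $(x,y)$ belong to a completed phase $m$. Put $X=x-o_m$, $Y=y-o_m$ and $w=o_{m+1}-o_m$. Let $P$ be the orthogonal projection onto $\operatorname{span}\{X,Y\}$. For any quadruple with $\alpha,\beta\ge0$, define
$$S_a=\|a-o_m\|^2+\alpha,\quad S_b=\|b-o_m\|^2+\beta,\quad\bar u=P(a-o_{m+1}),\quad\bar v=P(b-o_{m+1}).$$
Then
$$\|x-a\|^2+\alpha=\|X\|^2-2\langle w+\bar u,X\rangle+S_a,\qquad\|y-b\|^2+\beta=\|Y\|^2-2\langle w+\bar v,Y\rangle+S_b.$$
By Step 3 and (4), the pair passes the quadruple provided that
$$\|\bar u\|\le\rho_m,\quad\|P(b-a)\|\le\sigma_m,\quad S_b\le2r_m^2+\tfrac12\ell_m^2,\quad S_b-S_a\le\tfrac12\ell_m^2.\tag{12}$$

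We verify (12) for a test of step $k$ in phase $m'=m+i$, where $i\ge1$. The vector $a-o_{m+1}$ is the sum of the displacements of phases $m+1,\dots,m'-1$, the current $w_k$, and $u$. Apply (10) to the recorded basis of the range of $P$ and use (9). This gives
$$\|\bar u\|\le\sqrt2\sum_{j=1}^i\frac{6\cdot4^jr_{m+j}}{\sqrt d}+\rho_{m'}\le9\ell_m\sum_{j\ge1}\Big(\frac4\Lambda\Big)^j+\frac{\rho_m}\Lambda\le\rho_m.$$
Since $b-a=\ell_{m'}e_k+(v-u)$, we also have
$$\|P(b-a)\|\le\sqrt2\,\frac{3\cdot2^i\ell_{m'}}{\sqrt d}+\sigma_{m'}\le\frac{401}\Lambda\sigma_m\le\sigma_m.$$
The triangle inequality in $\mathbb R^{d+1}$ gives
$$\sqrt{S_b}\le\|o_{m'}-o_m\|+2r_{m'}\le1.01r_m.$$
The directions of the phase displacements were recorded as well, so (10) yields
$$|\langle e_k,o_{m'}-o_m\rangle|\le\sum_{j=0}^{i-1}\frac{3\cdot2^{i-j}r_{m+j}}{\sqrt d}\le6\cdot2^i\ell_m.$$
Consequently,
$$S_b-S_a=\tfrac12\ell_{m'}^2+2\langle b-a,o_{m'}-o_m\rangle\le\tfrac12\ell_{m'}^2+12\cdot2^i\ell_m\ell_{m'}+4r_m\sigma_{m'}\le\frac{25}\Lambda\ell_m^2.$$
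Thus (12) holds, and the construction runs through all $L$ phases.

**Step 5: The two fixed points.** Take $e_*$ from Lemma 4, with $E=\mathbb R^d$ and ages as in phase $L+1$. Set $p_\pm=o_{L+1}\pm r_{L+1}e_*$. Then $\|p_\pm\|\le2r_1$.

The quadruples $(p_\pm,0,p_\pm,\ell_L^2/2)$ satisfy (12) for every pair of every phase $m\le L$. The estimate of $\|\bar u\|$ is the one in Step 4, with $\pm r_{L+1}e_*$ in place of $w_k$. The other three conditions follow from $b=a$, $S_a\le2r_m^2$ and $\ell_L\le\ell_m$. So all pairs pass both quadruples, which is (8). □

**Lemma 8.** There is an absolute constant $C_1$ with the following property. Let $d,n\ge1$, $r>0$ and $1-1/(2d)\le q\le1$. Any $n$ adaptive queries in $\mathbb R^d$ can be answered by $q$-Lipschitz data so that some $p\in\mathbb B(0,r)$ satisfies, for all pairs,
$$\|y-p\|^2+\frac{r^2}d\,\mathrm e^{-C_1n/d}\le q^2\|x-p\|^2.$$

*Proof.* It suffices to treat $q=1-1/(2d)$ and $\varphi(t)=qt$. If $d\ge36$, apply Lemma 7 with $r_1=r/2$, $n_m=\lfloor d/36\rfloor$ and $L=\lceil n/n_1\rceil$, adding dummy queries if necessary. Since $L-1\le72n/d$, the margin in (8) is at least $r^2d^{-1}\Lambda^{-144n/d}$.

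If $d<36$, apply Lemma 6 with $r_0=r$ and take $p=o$. Squaring (7) with $a=o$ gives a margin of at least $r_n^2\ge64^{-n}r^2$. In both cases $C_1=144\log\Lambda$ works. □

**Theorem 1.** Let $\varphi$ be a modulus and let $\dim\mathcal H\ge2n+1$. The least worst-case error on $\mathcal M(\varphi,R)$ of a deterministic method with $n$ evaluations is exactly $\varphi^n(R)$. Picard iteration from $0$ attains it.

*Proof.* The upper bound follows from (2). For the lower bound, put $\alpha_k=\Phi^k(R^2)$ and
$$\Theta_k(s)=\Phi(s+\alpha_k)-\Phi(\alpha_k).$$
Concavity gives $\Theta_k\le\Theta_{k+1}\le\Phi$.

Set $c_0=0$. On receiving $x_k$, choose a unit vector $e_k$ orthogonal to $x_0,\dots,x_k,e_0,\dots,e_{k-1}$. Put $c_{k+1}=c_k+\sqrt{\alpha_k-\alpha_{k+1}}\,e_k$. We choose answers $y_j\in\operatorname{span}\{e_0,\dots,e_j\}$ so that, for $i,j\le k$,
$$\|y_i-y_j\|^2\le\Theta_k(\|x_i-x_j\|^2),\qquad\|y_j-c_{k+1}\|^2+\alpha_{k+1}\le\Phi(\|x_j-c_k\|^2+\alpha_k).\tag{13}$$
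Since $\|c_k\|^2+\alpha_k=R^2$, orthogonality shows that neither side of the second inequality depends on $k\ge j$. So the previous pairs satisfy (13) at step $k$.

The second inequality in (13) says that $\|y_j-c_{k+1}\|^2\le\Theta_k(\|x_j-c_k\|^2)$. We may therefore apply Lemma 2 with $\Theta_k$ to the previous pairs and $(c_k,c_{k+1})$. This gives $y_k$ satisfying (13). Projecting $y_k$ onto $\operatorname{span}\{e_0,\dots,e_k\}$ preserves (13).

Finally, choose a unit vector $e_n$ orthogonal to the $2n$ vectors $x_j,e_j$, $j<n$. Put $p_\pm=c_n\pm\sqrt{\alpha_n}\,e_n$. Then $\|p_\pm\|=R$, and (13) gives $\|y_j-p_\pm\|^2\le\Phi(\|x_j-p_\pm\|^2)$. By Remark 1, the error is at least $\sqrt{\alpha_n}=\varphi^n(R)$. □

**Theorem 2.** There is an absolute constant $C$ such that, for every finite $d\ge2$, every modulus $\varphi$ and all $0<\varepsilon\le R/C$,
$$C^{-1}M(C\varepsilon)\le N(\varepsilon)\le C\,M(\varepsilon/2).$$
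Algorithm 1 achieves the upper bound.

*Proof.* **Upper bound.** Let $p$ be the fixed point. Step 1 of the algorithm maintains $\|z-p\|\le r$, and after $j$ evaluations $r=\varphi_d^{\,j}(R)$. If the algorithm stops there, it has used at most $\Pi(\varepsilon)$ evaluations.

Otherwise, put $t=\|x_k-p\|$ and $v=x_k-h(x_k)$. By (2) and (3),
$$2\langle v,x_k-p\rangle=\|v\|^2+t^2-\|h(x_k)-p\|^2\ge\|v\|^2+\frac{t^2}{\kappa(t)}\ge\frac{2\|v\|t}{\sqrt{\kappa(t)}}.$$
Considering $t\le\varepsilon/2$ and $t>\varepsilon/2$ separately, we obtain
$$\|x_k-p\|\le\varepsilon/2+\sqrt{\kappa(\varepsilon/2)}\,\langle\nu_k,x_k-p\rangle.$$
By the minimax theorem, the minimum in Step 3 equals the number $\eta$ of Lemma 5. So the error of the output is at most $\varepsilon/2+\sqrt{\kappa(\varepsilon/2)}\,\eta\le\varepsilon$.

When Step 2 is reached, $\varphi_d(t)=\mathrm e^{-1/d}t$ for all $t\le r$. Hence $\Pi(\varepsilon/2)\ge j+d\log(2r/\varepsilon)$, where $2r/\varepsilon>2$. It follows that $j+n\le C\,M(\varepsilon/2)$.

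**Lower bound, first term.** Write $N=N(\varepsilon)$; note that $N\ge1$ because $\varepsilon<R$. We claim that
$$\Pi(3\Lambda^2\varepsilon)\le699N.\tag{14}$$
Put $R_m=\Lambda^{1-m}R$, $r_m=R_m/3$ and $\mu_m=\min\{d,\kappa(R_m)\}$. The sequence $\mu_m$ is nondecreasing. Let $L$ be the largest index with $r_{L+1}>\varepsilon$.

Apply Lemma 7 to the indices $m\le L$ with $\mu_m\ge36$, if there are any, with $n_m=\lfloor\mu_m/36\rfloor$. By Remark 1,
$$\sum_{m\le L,\ \mu_m\ge36}\mu_m\le72N.$$
The left side of (14) counts the terms $t_j=\varphi_d^{\,j}(R)$ that exceed $3\Lambda^2\varepsilon$. Each such term lies in an interval $(R_m,R_{m-1}]$ with $2\le m\le L$. On this interval $\varphi_d(t)\le\mathrm e^{-1/\mu_m}t$, so it contains at most $1+\mu_m\log\Lambda\le9\mu_m$ terms. The intervals with $\mu_m\ge36$ therefore contain at most $648N$ terms.

The remaining terms form an initial segment $t_0,\dots,t_{J-1}$. For $j<J$ we have $t_{j+1}\le\min\{\varphi(t_j),\mathrm e^{-1/36}t_j\}$. Since $\mathrm e^{-50/36}<1/4$, this gives $t_{j+51}\le\varphi(t_j)/4$ whenever $j+51\le J$. If $J>51N$, then Lemma 6 with $r_0=R$ forces an error of at least $t_{51N}>\varepsilon$ after $N$ evaluations. This is a contradiction. So $J\le51N$, and (14) follows.

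**Lower bound, second term.** We claim that
$$d\log^+\frac{\kappa(6\varepsilon)}d\le3d+2C_1N.\tag{15}$$
We may assume $\kappa(6\varepsilon)\ge2d$. Put $q=1-1/\kappa(6\varepsilon)$, and let $P_0$ be the projection onto $\mathbb B(0,3\varepsilon)$. If $g$ is $q$-Lipschitz, then $g\circ P_0$ satisfies (2), because $q\min\{t,6\varepsilon\}\le\varphi(t)$.

Given a query, write its projection under $P_0$ as $(x,t)\in\mathbb R^{d-1}\times\mathbb R$. Answer $(y,qt)$, where $y$ is supplied by Lemma 8 in dimension $d-1$ with $r=\varepsilon$ and $n=N$. These data are $q$-Lipschitz as a function of $(x,t)$. Since $|t|\le3\varepsilon$,
$$(qt\mp2\varepsilon)^2\le q^2(t\mp2\varepsilon)^2+20(1-q)\varepsilon^2.$$
Suppose that $20(1-q)\le d^{-1}\mathrm e^{-2C_1N/d}$. Then the margin in Lemma 8 absorbs the last term. So the data extend to $q$-Lipschitz mappings $g_\pm$ with fixed points $(p,\pm2\varepsilon)\in\mathbb B(0,3\varepsilon)$.

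The mappings $g_\pm\circ P_0$ belong to $\mathcal M(\varphi,R)$ and produce the same run, while their fixed points are $4\varepsilon$ apart. This contradicts the definition of $N$. Hence $\log(\kappa(6\varepsilon)/d)<\log20+2C_1N/d$, which proves (15).

**Conclusion.** Put $t_*=9\Lambda^2\varepsilon$; we have $t_*\le R$ if $C\ge9\Lambda^2$. If $\kappa(t_*)\le d$, then $M(t_*)=\Pi(t_*)\le699N$.

Otherwise $\varphi_d(t)\ge(1-1/d)t$ for $t\le t_*$, and so $\Pi(t_*/3)\ge d/2$. By (14), $d\le1398N$. Now (14) and (15) bound $M(t_*)$ by an absolute multiple of $N$. Since $M$ is nonincreasing, the lower bound follows for $C$ large enough. □

**Corollary 1.** There is an absolute constant $c>0$ such that, for $d\ge2$, $q\in[1/2,1)$ and $0<\varepsilon\le cR$, the class of $q$-contractions of $\mathbb R^d$ with fixed point in $\mathbb B(0,R)$ satisfies
$$N(\varepsilon)\asymp\min\Big\{d,\frac1{1-q}\Big\}\log\frac R\varepsilon+d\log^+\frac1{d(1-q)}.$$

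*Proof.* Here $\kappa\equiv1/(1-q)$, and $\Pi(t)=\lceil\min\{d,1/\log(1/q)\}\log(R/t)\rceil$ for $t\le R$. Also $\log(1/q)\asymp1-q$. Apply Theorem 2 with $c=C^{-2}$. □

*Remark 2.* (1) In the range of Corollary 1, Picard iteration has optimal order when $1/(1-q)\le d$, and (1) has optimal order when $1/(1-q)\ge d^2$. Between these ranges both can be improved. For $1/(1-q)=d\log d$, fixed $R/\varepsilon$ and large $d$, both bounds have order $d\log d$, whereas $N(\varepsilon)$ has order $d\log\log d$.

(2) The modulus $\varphi(r)=r/(1+r)$ is not that of a Banach contraction. For $R=1$ we have $\varphi^n(1)=1/(n+1)$ and $\kappa(r)=1+1/r$. Theorem 2 gives $N(\varepsilon)\asymp d\log(1+1/(d\varepsilon))$ for all $d\ge2$ and all $\varepsilon$ below an absolute constant.

## 4 | THEORETICAL APPLICATIONS

Fix $\gamma>0$ and write $J^B=(I+\gamma B)^{-1}$. The resolvent $J^B$ is firmly nonexpansive, and $B\mapsto2J^B-I$ is a bijection from the maximal monotone mappings onto the nonexpansive self-mappings of the space [22]. In Theorems 3 and 4, methods evaluate resolvents only at this fixed $\gamma$.

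### 4.1 | The variational inclusion problem

**Theorem 3.** Let $d\ge2$, and let $\varepsilon/R$ be below a sufficiently small absolute constant. Consider all maximal monotone $B$ on $\mathbb R^d$ with a zero in $\mathbb B(0,R)$. The least number of evaluations of $J^B$ with which a deterministic method always finds $x$ with $\|x-J^Bx\|\le\varepsilon$ has order
$$d\log\Big(1+\frac R{d\varepsilon}\Big).$$
The same holds for the residual $\|x-Tx\|$ of nonexpansive mappings $T$ with a fixed point in $\mathbb B(0,R)$.

*Proof.* For $T=2J^B-I$ the two residuals differ by a factor of $2$, so it suffices to treat $T$. Let $p$ be a fixed point with $\|p\|\le R$, and let $c$ be as in Corollary 1.

For the lower bound, put $\delta=\max\{1/d,\varepsilon/(cR)\}\le1/2$. For a $(1-\delta)$-contraction, a residual $\varepsilon$ implies an error of at most $\varepsilon/\delta\le cR$. By Corollary 1, this requires at least a constant multiple of $\delta^{-1}\log(R\delta/\varepsilon)$ evaluations. For either value of $\delta$, this has the stated order.

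For the upper bound we use Lieder's theorem [8]. For any nonexpansive $T$ with a fixed point $p$, the iteration $x_{k+1}=\frac1{k+2}x_0+\frac{k+1}{k+2}Tx_k$ satisfies
$$\|x_k-Tx_k\|\le\frac{2\|x_0-p\|}{k+1}.$$
It also satisfies $\|x_k-p\|\le\|x_0-p\|$. This settles the case $d\varepsilon\ge cR$.

If $d\varepsilon<cR$, put $\mu=\varepsilon/(8R)$ and $h=(1-\mu)T$. Let $p_\mu$ be the fixed point of $h$. Monotonicity of $I-T$ gives $\langle p_\mu,p_\mu-p\rangle\le0$, so $\|p_\mu\|\le R$. By Corollary 1, a point within $d\varepsilon/4$ of $p_\mu$ can be found with $O(d\log(R/(d\varepsilon)))$ evaluations.

Starting from that point, $d$ Halpern steps for $h$ give $x$ with $\|x-h(x)\|\le\varepsilon/2$ and $\|x\|\le2R$. Then $\|Tx\|\le4R$, so $\|x-Tx\|\le\varepsilon/2+4\mu R=\varepsilon$. □

### 4.2 | The split variational inclusion problem

Here $A$ is known to the method. One query evaluates $J^{B_1}$ at any point of $\mathcal H_1$ and $J^{B_2}$ at any point of $\mathcal H_2$. Define
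$$\operatorname{res}(x)=\max\{\|x-J^{B_1}x\|,\ \|Ax-J^{B_2}Ax\|\}.$$

**Theorem 4.** Let $\mathcal H_1=\mathbb R^d$, $\dim\mathcal H_2\ge d+1$ and $0<\varepsilon\le R/9$. Consider all instances of SVIP with $\|A\|\le1$ and $\Gamma\cap\mathbb B(0,R)\ne\emptyset$. The least number of queries with which a deterministic method always finds $x$ with $\operatorname{res}(x)\le\varepsilon$ has order
$$d\log\Big(1+\frac{R^2}{d\varepsilon^2}\Big).$$

*Proof.* **Upper bound.** Let $p\in\Gamma\cap\mathbb B(0,R)$. Put $g_1=x-J^{B_1}x$ and $g_2=Ax-J^{B_2}Ax$. Firm nonexpansiveness gives
$$\langle g_1,x-p\rangle\ge\|g_1\|^2,\qquad\langle A^*g_2,x-p\rangle\ge\|g_2\|^2.$$
Also $\|A^*g_2\|\le\|g_2\|$. So if $\operatorname{res}(x)>\varepsilon$, normalizing $g_1$ or $A^*g_2$ gives a unit vector $\nu$ with $\langle\nu,x-p\rangle>\varepsilon$.

The step $x\mapsto x-\varepsilon\nu$ reduces $\|x-p\|^2$ by more than $\varepsilon^2$. Starting from $0$, it finds a point with residual at most $\varepsilon$ within $R^2/\varepsilon^2+1$ queries. This suffices when $R^2\le d\varepsilon^2$.

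When $R^2>d\varepsilon^2$, use these vectors $\nu$ in (6), with $z=0$ and $r=R$. If all of the first
$$n=\Big\lceil14d+6d\log\frac R{\varepsilon\sqrt d}\Big\rceil$$
centroids had residual above $\varepsilon$, then $\eta>\varepsilon$, contrary to Lemma 5.

**Lower bound.** Suppose a method always succeeds with $N$ queries. We have $N\ge1$, since $J^{B_1}$ may be any constant in $\mathbb B(0,R)$. Put
$$D=\min\Big\{d,\Big\lfloor\frac{R^2}{81\varepsilon^2}\Big\rfloor\Big\}\ge1,$$
and identify $\mathbb R^D\times\mathbb R$ with a subspace of $\mathcal H_2$. Take $B_1=0$ and $Ax=(x_1,\dots,x_D,0)$.

We construct $T=2J^{B_2}-I$. For a query $z\in\mathcal H_2$, let $x$ be its component in $\mathbb R^D$. Set $Tz=(y,3\varepsilon)$, where $y$ is supplied by Lemma 8 in dimension $D$, with $q=1$, $r=R$ and $n=N+1$. When the method outputs $\hat x$, treat $A\hat x$ as the last query. These data are nonexpansive.

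Suppose that $R^2D^{-1}\mathrm e^{-C_1(N+1)/D}\ge9\varepsilon^2$. Then the data remain nonexpansive when $(p,0)$ is added as a fixed point. An extension $T$ defines $B_2$, and the resulting problem has a solution in $\mathbb B(0,R)$. The last coordinates of $A\hat x$ and $TA\hat x$ differ by $3\varepsilon$, so $\operatorname{res}(\hat x)\ge3\varepsilon/2$. This is a contradiction. Therefore
$$2N\ge N+1>\frac D{C_1}\log\frac{R^2}{9D\varepsilon^2}\ge\frac D{2C_1}\log\frac{R^2}{D\varepsilon^2}.$$
If $D=d$, this has the stated order. If $D<d$, then $D\ge R^2/(162\varepsilon^2)$, and the claim follows from $d\log(1+R^2/(d\varepsilon^2))\le R^2/\varepsilon^2$. □

### 4.3 | The Meir–Keeler viscosity solution

**Corollary 2.** Let $\mathcal H_1=\mathcal H$. Consider all instances of SVIP with $\Gamma\ne\emptyset$, together with all $h$ satisfying (2) for which the point $z^*=P_\Gamma h(z^*)$ lies in $\mathbb B(0,R)$. Suppose $A$, $B_1$ and $B_2$ are fully known, so that only evaluations of $h$ are counted. Then the least worst-case number of evaluations with which a deterministic method finds $z^*$ to within $\varepsilon$ is exactly $N(\varepsilon)$.

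*Proof.* The mapping $P_\Gamma h$ belongs to $\mathcal M(\varphi,R)$, and each of its values costs one evaluation of $h$. This gives the upper bound. The lower bound is the case $B_1=0$, $B_2=0$, in which $P_\Gamma h=h$. □

*Remark 3.* The lower bounds of Theorems 1 and 2 therefore apply to the inertial Meir–Keeler algorithm of [2] and to every deterministic modification of it.

## 5 | CONCLUSIONS

We have determined the deterministic oracle complexity of Meir–Keeler contractions of $\mathbb R^d$, $d\ge2$, for every modulus in the sense of Definition 1. The bounds match up to absolute constant factors in the count and in the accuracy, for $\varepsilon/R$ below an absolute constant. In this description, finite dimension caps the effective contraction factor at $\mathrm e^{-1/d}$ and adds the single cost $d\log^+(\kappa/d)$. The same adversary gives the sharp order for inclusion and split inclusion problems with a fixed resolvent parameter.

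The constants have not been optimized, and the arithmetic cost of computing centroids is not counted. The lower bounds do not cover randomized methods, and those of Theorems 3 and 4 do not cover variable resolvent parameters.
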